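# Three Providers Can Erase Independent Green Lists Exactly: On the Limits of Additive Logit Watermarks with Known Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $N$ independently watermarked language models weakens each watermark, but the remaining signal accumulates with text length. We determine when a nonlinear ensemble can cancel it. In our model, each provider reports next-token probabilities whose logits are a common vector plus a keyed perturbation plus an independent model-specific deviation. The last two terms are light-tailed and fresh at every prefix. Their laws are known to the attacker and do not depend on the common vector, and detectors do not observe the deviations.

For independent keys we prove a dichotomy. Three providers can give any prescribed finite family of detector scores mean **exactly zero**, unless every provider's scores span a Fisher score of its perturbation in a common direction. In that case no responsive ensemble of any size can. For finitely valued perturbations, such as green lists, text of **any length** becomes exactly independent of each key, and $k+2$ providers defeat every coalition of $k$. With identically distributed providers the mean squared logit error is $O(1/N)$, with a law-dependent constant that may be large.

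A finitely valued **shared key** can also be erased, given conditionally i.i.d. perturbations, unless two of its values differ by an exact translation. Finally, for weak perturbations or large ensembles, the least leakage of an accurate ensemble of $N\ge3$ i.i.d. providers is asymptotically a Cramér–Rao bound. Logit averaging attains it only for Gaussian perturbations.

## 1 Introduction

A text watermark lets a provider recognise its own output. The best-known construction adds a constant to the logits of a secret "green list" of tokens (Kirchenbauer et al., 2023). A user with access to several providers can combine their predictions. Wu et al. (2026) show that averaging three to five models, their WASH attack, pushes detection scores below the usual thresholds. They also observe that a signal shared by all providers survives averaging, and conclude that providers must coordinate.

However, averaging only dilutes a watermark. Li (2026) proves that, for a common base model, a green list mixed with $N-1$ others is detected after $\Theta(N^2)$ tokens. It would seem that long texts are always caught and that a shared key settles the matter. Both conclusions concern linear rules. Which watermarks survive *every* way of combining the providers?

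Our starting point is that the differences between providers carry information about their keys and none about the underlying model. Consider one token whose logit each of three providers raises by $a$ with probability $1/2$. Write $z_i$ for the reported logits, $\bar z$ for their mean and $r_i=z_i-\bar z$, and output

$$F=\bar z+\frac{9\,r_1r_2r_3}{a^2}.\tag{1}$$

If the base models agree, $F$ is the base logit plus $a$ times the parity of the three colours, which is independent of any two keys. If the base models differ by i.i.d. deviations, the mean of $F$ given any one key is still constant (Section 3.2). We show that such cancellation can be made exact in distribution for every finitely valued perturbation, and we identify what obstructs it in general.

Under Assumption 2.2 below, our contributions are as follows.

1. **A dichotomy for independent keys.** For arbitrary perturbation laws and finitely many detector scores, the only obstruction to exact cancellation by $N\ge3$ providers is a common Fisher score (Theorem 2.4).
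2. **Exact erasure.** Finitely valued perturbations are erased against coalitions of size $k$ by $k+2$ providers, at every text length (Theorem 2.5). For green lists and odd $k$, this number is optimal.
3. **A dichotomy for coordination.** With conditionally i.i.d. perturbations, a finitely valued shared key survives all ensembles exactly when two of its values act as translates of each other (Theorem 2.6).
4. **The optimal residual signal.** For i.i.d. providers with weak perturbations or in large ensembles, we find the least leakage against unrestricted single-provider scores, including its constant (Theorem 2.7).

The attacks need next-token probabilities. They do not cover sample-only interfaces or perturbations whose law depends on the model's distribution, such as SynthID-Text (Dathathri et al., 2024). The paper is theoretical and reports no experiments.

## 2 Methodology

Let $\mathcal V$ be a finite vocabulary with at least two tokens, and let $\mathcal E=\{z\in\mathbb R^{\mathcal V}:\sum_v z_v=0\}$. The softmax $p(\cdot)$ identifies $\mathcal E$ with the positive distributions on $\mathcal V$. Observing probabilities is therefore the same as observing a point of $\mathcal E$.

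### 2.1 Problem Formulation

**Definition 2.1 (Reported logits).** At a given prefix the consensus distribution is $p^*=p(\theta)$. Provider $i$ reports $p(z_i)$, where

$$z_i=\theta+\delta_i+\zeta_i\in\mathcal E.$$

Here $\delta_i$ is its keyed perturbation and $\zeta_i$ is the deviation of its base model from the consensus.

This is the model of Wu et al. (2026), with their provider-specific term split into its keyed and unkeyed parts.

**Assumption 2.2 (Known additive perturbations).**

**(a) Additivity.** The joint law of keys and deviations is known to the attacker and does not depend on $\theta$.

**(b) Deviations.** The $\zeta_i$ are i.i.d. with law $\nu$ and independent of the keys.

**(c) Light tails.** Each $\delta_i$ and $\zeta_i$ has an exponential moment: $\mathbb E e^{c(|\delta_i|+|\zeta_i|)}<\infty$ for some $c>0$.

**(d) Freshness.** Distinct prefixes carry independent copies of the keys and deviations. The consensus $\theta$ is an arbitrary fixed function of the prefix.

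Part (a) says that the scheme is public and that the attacker knows how much the models tend to differ. The attacker never knows $\theta$. Part (b) allows deviations much larger than the watermark. Part (c) covers bounded, Gaussian and Gumbel perturbations of any strength. Part (d) is the random-oracle idealisation without repeated hash windows.

A detector sees the text and its own keys, and may know the consensus model. It does not see the realised $\zeta_i$. Detectors that use a provider's own base model are thus covered only when $\nu$ is a point mass.

**Definition 2.3 (Aggregators).** An *aggregator* is a randomised map from $(z_1,\dots,z_N)$ to a token $Y$. Let $G(\theta)$ be the law of $Y$. The aggregator is *responsive* if, for all $\theta$ and $u\ne0$ in $\mathcal E$, the law $G(\theta+su)$ concentrates on $\arg\max_v u_v$ as $s\to\infty$.

A *logit rule* draws $Y\sim p(F)$ with $F=\bar z+J$, where the conditional law of $J$ depends only on the residuals $r=(z_i-\bar z)_i$. Its *error* is $\Delta=F-\theta$.

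Responsiveness only excludes rules that ignore overwhelming preferences of the model. It implies that $G$ has no nonzero period $u$, since otherwise $G(\theta)$ would be supported on both $\arg\max u$ and $\arg\min u$.

The error of a logit rule does not depend on $\theta$, so every logit rule is responsive. Hoeffding's lemma gives $\mathrm{KL}(p^*\|p(F))\le|\Delta|^2/4$. Our attacks are logit rules, while our impossibility results apply to general aggregators.

### 2.2 Watermark Removal via Nonlinear Ensembles

Let $\delta\sim\mu$. A function $\psi\in L^2(\mu)$ is a *Fisher score of $\mu$ in direction $u$* if

$$\mathbb E[\partial_uf(\delta)]=\mathbb E[f(\delta)\psi(\delta)]\quad\text{for all }f\in C_c^\infty(\mathcal E).$$

For a smooth positive density of finite Fisher information, $\psi$ is minus the derivative of the log-density along $u$. A finitely supported law has no Fisher score in any direction $u\neq0$. To see this, take $f(y)=\langle u,y-y_0\rangle$ near each support point $y_0$.

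Standard detectors add a centred score $s(\delta_i,Y)$ over the text. The functions $s(\cdot,v)$, $v\in\mathcal V$, span a finite-dimensional space.

**Theorem 2.4 (Dichotomy for independent keys).** *Under Assumption 2.2, let $N\ge3$ and let the $\delta_i\sim\mu_i$ be independent. Let $\mathcal H_i$ be a finite-dimensional space of centred functions in $L^2(\mu_i)$. Exactly one of the following holds.*

*(a) For some $u\ne0$, every $\mathcal H_i$ contains a Fisher score of $\mu_i$ in direction $u$.*

*(b) Some responsive aggregator satisfies $\mathbb E_\theta[h(\delta_i)\mid Y]=0$ for all $\theta$, all $i$ and all $h\in\mathcal H_i$.*

*In case (b), the aggregator can be a logit rule whose error is centred and has an exponential moment. If all providers have the same $\mu_i$ and $\mathcal H_i$, it can be chosen with $\mathbb E|\Delta|^2\le C/N$, where $C$ does not depend on $N$ or $\theta$.*

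*Proof Sketch.* In case (a), the correlations of the output with the Fisher scores add up to the derivative of $G$ along $u$. They cannot all vanish for a responsive rule.

Otherwise, a functional equation in three variables shows that every nonzero sum of scores is correlated with the residuals. We add noise whose density is tilted by functions of the residuals. Exact cancellation is then a linear system over the ring of signed measures under convolution, and Cramer's rule solves it. The solution becomes a probability density once the noise is wide enough. Appendix A gives the full proof. ∎

For example, any finite family of bounded scores on a Gaussian perturbation can be cancelled, whereas the family of linear scores cannot. For finitely valued perturbations, $\mathcal H_i$ can consist of all centred functions, and cancellation becomes independence.

**Theorem 2.5 (Exact erasure).** *Under Assumption 2.2, let the $\delta_i$ be independent and finitely valued, and let $k\ge1$ and $N\ge k+2$. There is a logit rule whose error is centred, has an exponential moment, and is independent of $(\delta_i)_{i\in S}$ for every set $S$ of $k$ providers. If the $\delta_i$ have a common law, it can be chosen with $\mathbb E|\Delta|^2\le C/N$, where $C$ depends only on $k$ and the laws.*

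Scaling all perturbations and deviations by $\varepsilon$ scales the error by $\varepsilon$. The mean squared error therefore has the same order, $\varepsilon^2/N$, as that of logit averaging.

### 2.3 Removing Coordinated Watermarks

Suppose now that the providers share a key $W$ with $m\ge2$ possible values, each of positive probability. Given $W=w$, the $\delta_i$ are i.i.d. with law $\mu_w$. We take these laws to be distinct, since values with equal laws can be merged.

This is a one-group version of the setting in Appendix B of Wu et al. (2026), whose bound for averaging contains a bias term that does not decrease with $N$.

**Theorem 2.6 (Dichotomy for shared keys).** *Let Assumption 2.2 hold.*

*(a) If two of the laws $\mu_w$ are translates of each other, then for every $N$ no responsive aggregator makes $Y$ independent of $W$ at all $\theta$.*

*(b) Otherwise, for every $N\ge3(m-1)$ there is a logit rule whose error is independent of $W$. If the $\mu_w$ are finitely supported and $N\ge6m-3$, the error can be made independent of $(W,\delta_i)$ for each $i$. In both cases it is centred, has an exponential moment and satisfies $\mathbb E|\Delta|^2\le C/N$, with $C$ depending only on the laws.*

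*Proof Sketch.* A translation cannot be distinguished from a change in $\theta$. Any other difference between two laws shows up in the differences among three providers, so the construction of Theorem 2.4 applies. See Appendix B. ∎

Correlation between providers is thus not enough to protect a watermark. The shared key has to imitate a change of the consensus model exactly.

### 2.4 The Optimal Residual Signal

Theorem 2.4 fixes the scores in advance. To allow all scores, define the *leakage* to provider $i$ as

$$L_i(\theta)=\sum_v\frac{\operatorname{Var}\big(\mathbb P_\theta(Y=v\mid\delta_i)\big)}{G_v(\theta)},$$

with $0/0=0$. By Cauchy–Schwarz, this is the largest ratio of squared mean to null variance that a centred score can achieve. In other words, it is the best squared z-score per token.

The directions in which $\mu$ has a Fisher score $\psi_u$ form a subspace. Choose a basis $e_1,\dots,e_q$ of it whose scores are orthonormal in $L^2(\mu)$, and set

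$$C_\mu=\sum_je_je_j^{\top},\qquad \Sigma(\theta)=\operatorname{diag}(p^*)-p^*p^{*\top}.$$

The matrix $C_\mu$ is the inverse Fisher information when that information is finite. It is zero when $\mu$ has no Fisher score in a nonzero direction.

**Theorem 2.7 (Optimal leakage).** *Under Assumption 2.2, let the $\delta_i$ be i.i.d. with law $\mu$, and let $z_i=\theta+\varepsilon(\delta_i+\zeta_i)$. Take limits along any sequence with $N\ge3$ and $\varepsilon^2/N\to0$.*

*(a) For every $\gamma>0$ there are polynomial logit rules with $\mathbb E|\Delta|^2=O(\varepsilon^2/N)$ such that, for every $\theta$,*

$$\limsup\ \frac{N^2}{\varepsilon^2}\max_iL_i(\theta)\le\operatorname{tr}\big(\Sigma(\theta)C_\mu\big)+\gamma .$$

*(b) For any aggregators with $G(\theta)\to p(\theta)$ on an open set, and any smooth probability density $\phi$ compactly supported in that set,*

$$\liminf\ \frac{N^2}{\varepsilon^2}\int\phi\,\frac1N\sum_iL_i\,d\theta\ \ge\int\phi\,\operatorname{tr}(\Sigma C_\mu)\,d\theta .$$

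*(c) For logit averaging, $N^2L_i/\varepsilon^2\to\operatorname{tr}(\Sigma\operatorname{Cov}\mu)$. This equals the optimum if and only if $\mu$ is Gaussian, possibly degenerate.*

The bound is already attained, to within $\gamma$, at $N=3$, and it does not depend on $\nu$. Averaging sees the variance of the perturbation, while the best ensemble sees only its inverse Fisher information. The proof is in Appendix C.

## 3 Consequences and Limits

### 3.1 From Tokens to Texts

Run an aggregator autoregressively for $T$ steps, and let $\theta_t$ be the consensus at step $t$.

**Proposition 3.1.** *Under Assumption 2.2, the following hold for every $T$.*

*(a) If at every $\theta$ the token is independent of a given part of the keys, then the text is independent of the entire table of that part over all prefixes.*

*(b) In case (b) of Theorem 2.4, conditionally on the text, provider $i$'s scores from $\mathcal H_i$ at different positions are independent and have mean zero.*

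*(c) For independent keys, the mutual information between the text and provider $i$'s key table is at most $\sum_t\mathbb E L_i(\theta_t)$.*

*Proof.* By freshness, the probability of a text $y$ given a key table $K$ is

$$\prod_t\mathbb P_{\theta(y_{<t})}\big(Y=y_t\mid K(y_{<t})\big).$$

The factors involve independent entries of $K$. This gives (a) and (b). Part (c) follows from the chain rule and $\mathrm{KL}\le\chi^2$. ∎

Under Theorem 2.5, a detector with false-positive rate $\alpha$ on key-independent text therefore fires with probability at most $\alpha$, however long the text is.

### 3.2 Large Vocabularies

The constants above may depend on the vocabulary. A stronger form of access removes this dependence.

**Corollary 3.2.** *Suppose that providers report the unnormalised values $z_i(v)=\theta(v)+\delta_i(v)+\zeta_i(v)$. Suppose that keys and deviations are i.i.d. across tokens, and that each coordinate satisfies the hypotheses of Theorem 2.5, with a common law, or of Theorem 2.6(b). Then the same independence holds for the whole output vector, with the number of providers required for one coordinate. Moreover,*

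$$\mathbb E\,\mathrm{KL}(p^*\|p(F))\le C/N\qquad\text{for }N\ge N_0,$$

*where $C$ and $N_0$ do not depend on the vocabulary or on $\theta$.*

*Proof.* The constructions work in any Euclidean space, so we apply them in $\mathbb R$ to each token independently. Each $\Delta_v$ is then the mean of $B\asymp N$ i.i.d. centred block errors with an exponential moment. By Jensen's inequality, for large $B$,

$$\mathbb E\,\mathrm{KL}(p^*\|p(F))=\mathbb E\log\sum_vp^*_ve^{\Delta_v}\le\log\mathbb Ee^{\Delta_v}=O(1/B).\qquad∎$$

**An imperfectly shared green list.** In the setting of Corollary 3.2, suppose that all providers use the same green list, but each independently omits the boost on each token with probability $\beta\in(0,1)$. The red law is a point mass and the green law is not, so they are not translates.

Three providers therefore erase the shared list exactly. Nine erase it even for a provider who also knows its own omissions. With $\beta=0$, and a positive boost, the two laws are translates and this construction fails.

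**The cubic rule.** To verify the claim after (1), centre the variables so that $\delta_i=\pm a/2$ and $\mathbb E\zeta_i=0$, and put $n_i=\delta_i+\zeta_i$. Then

$$27r_1r_2r_3=2\sum_in_i^3-3\sum_{i\ne j}n_i^2n_j+12n_1n_2n_3 .$$

Its mean given $\delta_1$ is $2(\delta_1^3-\tfrac34a^2\delta_1)=-a^2\delta_1$, up to a constant. The correction in (1) thus cancels the term $\delta_1/3$ in $\bar z$. This cancellation of the mean needs no knowledge of $\nu$.

### 3.3 What Cannot Be Improved

**Proposition 3.3.** *Let Assumption 2.2 hold with i.i.d. keys.*

*(a) Suppose that tokens are coloured by independent fair coins, with a positive boost, and that $N$ is even. No responsive aggregator makes $Y$ independent of the keys of every $N-1$ providers at all $\theta$.*

*(b) Suppose that, for some $u\neq0$, the total variation distance between the laws of $\delta_1$ and $\delta_1+su$ is $o(\sqrt s)$ as $s\downarrow0$. For every $N$, no responsive aggregator makes $Y$ independent of each $\delta_i$ at all $\theta$.*

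The proof is in Appendix D. Part (a) shows that $k+2$ is optimal for odd $k$. In particular, two providers do not suffice.

Part (b) covers Gaussian and Gumbel perturbations. It therefore also covers Gumbel-max sampling (Aaronson, 2022), whose token is a function of the perturbed logits. It covers the uniform law on a ball as well, although that law has no Fisher score. The finite-dimensionality assumption in Theorem 2.4 thus cannot be dropped.

## 4 Related Works

**Ensembles against Watermarks.** Pang et al. (2024) remove watermarks by querying under several keys. Wu et al. (2026) introduce the multi-provider model and bound the per-token error of averaging. Li (2026) obtains sharp dilution rates for rules that select a provider independently of the keys. Watermark stealing (Jovanović et al., 2024) learns keys from repeated contexts, which our attacks do not need. Christ et al. (2024) prove a removal–quality trade-off for one Gaussian perturbation. To our knowledge, the two dichotomies, exact erasure with differing base models, and attainment of the Cramér–Rao bound by three providers are new.

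**Collusion in Fingerprinting.** The weakness of discrete marks and the strength of Gaussian ones are familiar in multimedia fingerprinting (Kilian et al., 1998; Etesami and Kiyavash, 2016). Furon and Pérez-Freire (2009) show that colluders who know the bias of a noiseless binary code can, for a range of biases, cancel all information about each single codeword. Our parity example is of this kind. Rassouli et al. (2019) characterise outputs independent of each sample through a null-space condition, for a fixed finite joint law. Here one rule must work for every $\theta$, through additive noise, with small error. Our score identity is the standard mechanism of tracing arguments (Tardos, 2008; Dwork et al., 2015).

**Statistical Tools.** The functional equation in Lemma A.2 underlies classical characterisations of distributions (Kagan et al., 1973). Identification up to translation from three samples goes back to Kotlarski (1967). Appendix C uses the variational description of Fisher information (Huber, 1981) and an integration by parts as in the van Trees inequality. Cancelling nuisance parameters by linear algebra is related to functional differencing (Bonhomme, 2012).

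## 5 Conclusion

For additive perturbations with known laws, the signal left by averaging is often avoidable. Three providers erase independent finitely valued watermarks exactly, and a finitely valued shared key is also erasable unless two of its values act as translates. The obstructions in our two dichotomies are both ways of imitating a change in the consensus model: infinitesimally through a Fisher score, or exactly through a translation.

We have not optimised the noise needed for exact erasure. That problem remains open, as do exact erasure under an unknown deviation law and under model-dependent perturbations.

## Impact Statement

These results describe attacks on provenance mechanisms under an idealised access model. They also suggest defences: use perturbations of finite Fisher information together with their Fisher scores, restrict access to probabilities, and apply any shared signal as the same translation at every provider.

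## A Proof of the Main Theorem

Write $n_i=\delta_i+\zeta_i$, so that $r_i=n_i-\bar n$. For a finite signed measure $\lambda$, put $\hat\lambda(t)=\int e^{\mathrm i\langle t,y\rangle}\lambda(dy)$.

If $h$ is square-integrable and $X$ has an exponential moment, then $t\mapsto\mathbb E[he^{\mathrm i\langle t,X\rangle}]$ is real-analytic. Indeed, Cauchy–Schwarz extends it holomorphically to a strip. Also, $\psi$ is a Fisher score of $\mu$ in direction $u$ exactly when $\psi\mu=-\partial_u\mu$ as distributions, that is, when

$$\widehat{\psi\mu}(t)=\mathrm i\langle t,u\rangle\hat\mu(t)\quad\text{for all }t.\tag{2}$$

For a function $h$ of the keys, define

$$\Phi_h(t)=\mathbb E\big[h\,e^{\mathrm i\sum_i\langle t_i,\delta_i\rangle}\big],\qquad t\in\mathcal T:=\Big\{t\in\mathcal E^N:\sum_it_i=0\Big\}.$$

### A.1 Two lemmas

**Lemma A.1 (Exact cancellation).** *Let $\mathcal P$ be a finite-dimensional space of centred square-integrable functions of the keys. Suppose that no nonzero $h\in\mathcal P$ has $\Phi_h\equiv0$ on $\mathcal T$. Then there is a logit rule whose error is centred, has an exponential moment, and satisfies $\mathbb E[h\mid\Delta]=0$ for all $h\in\mathcal P$.*

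*Proof.* Let $h_1,\dots,h_M$ be a basis of $\mathcal P$. The case $M=0$ is trivial.

**Step 1: Dual functions of the residuals.** Suppose that $h\in\mathcal P$ is orthogonal to every bounded function of $r$. For $t\in\mathcal T$ we have $\sum_i\langle t_i,r_i\rangle=\sum_i\langle t_i,n_i\rangle$. Since the deviations are independent of the keys,

$$\Phi_h(t)\prod_i\hat\nu(t_i)=0 .$$

The product is nonzero near the origin. By analyticity $\Phi_h\equiv0$ on $\mathcal T$, and hence $h=0$.

The map $U\mapsto(\mathbb E[h_aU(r)])_a$ from bounded measurable functions to $\mathbb R^M$ is therefore onto. Choose bounded $U_1,\dots,U_M$ with $\mathbb E[h_aU_b(r)]=\mathbf 1\{a=b\}$.

**Step 2: A linear system of measures.** Let $\mathcal M$ be the set of finite signed measures $\lambda$ on $\mathcal E$ with $\int e^{c|y|}d|\lambda|<\infty$ for some $c>0$. Under convolution, $\mathcal M$ is a commutative ring with identity, and total mass is a ring homomorphism to $\mathbb R$. Define

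$$D_{ab}(A)=\mathbb E\big[h_aU_b(r)\mathbf 1\{\bar n\in A\}\big],\qquad f_a(A)=\mathbb E\big[h_a\mathbf 1\{\bar n\in A\}\big].$$

These measures lie in $\mathcal M$ by Cauchy–Schwarz. The matrix of masses of $D$ is the identity, and each $f_a$ has mass zero. Computing in $\mathcal M$, set

$$\rho=\det D,\qquad \sigma_b=-\sum_a(\operatorname{adj}D)_{ba}*f_a .$$

Then $\rho$ has mass one and each $\sigma_b$ has mass zero. The identity $D\operatorname{adj}D=(\det D)I$ gives

$$f_a*\rho+\sum_bD_{ab}*\sigma_b=0\quad\text{for every }a.\tag{3}$$

**Step 3: Positivity.** Let $w(y)\propto e^{-|y|/R}$ be a probability density on $\mathcal E$. We have $|w(y-y')-w(y)|\le(e^{|y'|/R}-1)w(y)$. Hence every $\lambda\in\mathcal M$ satisfies

$$|\lambda*w-\lambda(\mathcal E)w|\le w\int(e^{|y'|/R}-1)\,d|\lambda|(y').$$

The integral tends to zero as $R\to\infty$, by dominated convergence. Since the $U_b$ are bounded, for large $R$ the function

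$$\kappa(y\mid r)=(\rho*w)(y)+\sum_bU_b(r)\,(\sigma_b*w)(y)$$

lies between $w(y)/2$ and $2w(y)$ for all $y$ and $r$. It integrates to one in $y$, so it is a probability density.

**Step 4: Cancellation.** Draw $J$ from $\kappa(\cdot\mid r)$. Then $\Delta=\bar n+J$ has an exponential moment. The signed measure $A\mapsto\mathbb E[h_a\mathbf 1\{\Delta\in A\}]$ has density

$$\mathbb E\big[h_a\,\kappa(y-\bar n\mid r)\big]=\Big(\big(f_a*\rho+\sum_bD_{ab}*\sigma_b\big)*w\Big)(y),$$

which is zero by (3). Thus $\mathbb E[h_a\mid\Delta]=0$. Subtracting the constant $\mathbb E\Delta$ from $J$ centres the error and preserves this property. ∎

**Lemma A.2.** *Let $N\ge3$ and let $H_1,\dots,H_N$ be smooth complex functions near $0\in\mathcal E$. If $\sum_iH_i(t_i)$ is constant for small $t\in\mathcal T$, then near $0$ all the $H_i$ have the same constant gradient.*

*Proof.* Differentiating along $(t_i,t_j)\mapsto(t_i+s,t_j-s)$ gives $\nabla H_i(t_i)=\nabla H_j(t_j)$. A third variable can absorb the constraint $\sum_l t_l=0$, so $t_i$ and $t_j$ vary independently. ∎

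### A.2 Proof of Theorem 2.4

**Step 1: (a) excludes (b).** Let $\psi_i\in\mathcal H_i$ be the Fisher scores in direction $u$. Put $\boldsymbol\mu=\bigotimes_i\mu_i$, $\Psi=\sum_i\psi_i(\delta_i)$ and $\mathbf u=(u,\dots,u)$. By (2), the two sides of

$$\boldsymbol\mu(\cdot-\mathbf u)-\boldsymbol\mu=\int_0^1(\Psi\boldsymbol\mu)(\cdot-s\mathbf u)\,ds$$

have the same Fourier transform, so they are equal. Integrating the conditional probability of $Y=v$ given the perturbations yields, for any aggregator,

$$G_v(\theta+u)-G_v(\theta)=\int_0^1\sum_i\mathbb E_{\theta+su}\big[\mathbf 1\{Y=v\}\psi_i(\delta_i)\big]\,ds.\tag{4}$$

Under (b) the right side vanishes. Then $G$ has period $u$, which contradicts responsiveness.

**Step 2: If (a) fails, (b) holds.** Let $\mathcal P=\{\sum_ih_i(\delta_i):h_i\in\mathcal H_i\}$, and suppose that $h\in\mathcal P$ has $\Phi_h\equiv0$. Near zero, put $H_i=\widehat{h_i\mu_i}/\hat\mu_i$. Dividing $\Phi_h$ by $\prod_i\hat\mu_i(t_i)$ gives $\sum_iH_i(t_i)=0$ for small $t\in\mathcal T$.

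We have $H_i(0)=0$ and $\nabla H_i(0)=\mathrm i\,\mathbb E[h_i(\delta_i)\delta_i]$. By Lemma A.2, there is one real vector $u$ with $H_i(t)=\mathrm i\langle t,u\rangle$ for all $i$. By analyticity, (2) holds for every $h_i$.

Since (a) fails, $u=0$, and so every $h_i$ is zero. Lemma A.1 now gives a logit rule with

$$\mathbb E_\theta[h\mathbf 1\{Y=v\}]=\mathbb E[h\,p_v(\theta+\Delta)]=0\quad\text{for all }h\in\mathcal P,\ v,\ \theta .$$

**Step 3: Reducing the error.** For identical providers, apply the three-provider rule to $B=\lfloor N/3\rfloor$ disjoint blocks and average the outputs. The result is again a logit rule.

The block errors are i.i.d. and centred, so the mean squared error is $O(1/N)$. Each $h(\delta_i)$ has conditional mean zero given its own block's error and is independent of the other blocks. It therefore has conditional mean zero given their average. The same holds trivially for unused providers. ∎

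### A.3 Proof of Theorem 2.5

Let $A_i$ be the support of $\delta_i$. Let $\mathcal P$ consist of the centred sums of functions of at most $k$ of the $\delta_i$. Suppose that $h\in\mathcal P$ has $\Phi_h\equiv0$.

**Step 1: Points determined by their residuals.** By uniqueness of Fourier transforms, the probability-weighted sum of $h$ vanishes on each set of points of $\prod_iA_i$ that differ by a common translation.

Choose a linear functional $\ell$ that is injective on every $A_i$. Consider a point whose $i$th coordinate maximises $\ell$ on $A_i$ and whose $j$th coordinate minimises $\ell$ on $A_j$, with $i\ne j$. If its translate by $(u,\dots,u)$ also lies in the product, then $\ell(u)\le0$ and $\ell(u)\ge0$. Injectivity forces $u=0$. Hence $h$ vanishes at every such point.

**Step 2: These points determine $h$.** Write the orthogonal decomposition $h=\sum_{|S|\le k}h_S$, where $h_S$ depends on $\delta_S$ and is centred in each of those variables. If $h\ne0$, take a largest $S$ with $h_S\ne0$.

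Since $N\ge k+2$, there are two providers outside $S$. Fix their coordinates at the extremes from Step 1, and fix the other coordinates outside $S$ arbitrarily. The restricted function of $\delta_S$ is identically zero. But its top-order component is $h_S$, because no other nonzero term involves all of $S$. This contradiction shows that $h=0$.

**Step 3: Conclusion.** Lemma A.1 gives $\mathbb E[f(\delta_S)\mid\Delta]=\mathbb Ef(\delta_S)$ for every $f$ and every $|S|\le k$. This is the required independence.

For a common law, average over disjoint blocks of size $k+2$. A coalition has at most $k$ members in each block, and the blocks are independent. Given the coalition's keys, the block errors are therefore still i.i.d. with their unconditional law. ∎

## B Extension to Shared Keys

We prove Theorem 2.6. For (a), suppose that $\mu_{w'}$ is $\mu_w$ translated by $u\ne0$. Then

$$\mathbb P_\theta(Y\in\cdot\mid W=w')=\mathbb P_{\theta+u}(Y\in\cdot\mid W=w).$$

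Independence from $W$ would make $G$ periodic, contradicting responsiveness. We turn to (b).

**Step 1: Triples distinguish the key values.** For $\tau=(t_1,t_2,t_3)$ with $t_1+t_2+t_3=0$, let

$$B_w(\tau)=\hat\mu_w(t_1)\hat\mu_w(t_2)\hat\mu_w(t_3).$$

Suppose that $B_w\equiv B_{w'}$. Lemma A.2, applied to $\log\hat\mu_w-\log\hat\mu_{w'}$ near zero, gives $\hat\mu_w(t)=e^{\mathrm i\langle t,u\rangle}\hat\mu_{w'}(t)$, where $u$ is the difference of the means. By analyticity this holds everywhere, so the laws are translates.

Hence for $w\ne w'$ there is a $\tau$ with $B_w(\tau)\ne B_{w'}(\tau)$. Define the linear functional

$$\Lambda_{w,w'}f=\frac{f(\tau)-B_{w'}(\tau)f(0)}{B_w(\tau)-B_{w'}(\tau)} .$$

It sends $B_w$ to one and $B_{w'}$ to zero.

**Step 2: Erasing $W$.** Take $3(m-1)$ providers, and let $\mathcal P$ be the centred functions of $W$. Split the providers into triples, and restrict the frequencies in each triple to sum to zero. If $\Phi_h\equiv0$, then

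$$\sum_w\mathbb P(W=w)\,h(w)\prod_{b=1}^{m-1}B_w(\tau_b)=0 .$$

Fix $w$. For each $w'\ne w$, apply $\Lambda_{w,w'}$ in the variable of a different triple. Only the term indexed by $w$ remains, so $h(w)=0$. Lemma A.1 gives an error independent of $W$.

**Step 3: Erasing $(W,\delta_i)$.** Suppose that the supports are finite, and take $6m-3$ providers. Let $\mathcal P$ consist of the centred functions $h=\sum_ih_{i,W}(\delta_i)$. If $\Phi_h\equiv0$, then on $\mathcal T$

$$\sum_w\mathbb P(W=w)\sum_i\widehat{h_{i,w}\mu_w}(t_i)\prod_{j\ne i}\hat\mu_w(t_j)=0 .$$

Fix $w$ and any triple $S$ of providers. Split the other providers into $2(m-1)$ triples, again with frequencies summing to zero in each triple. For each $w'\ne w$, apply $\Lambda_{w,w'}$ to two of these triples.

In a term indexed by $(w',i)$, at least one of those two triples does not contain $i$. That triple contributes $B_{w'}$, so the term is annihilated. Dividing the remaining terms by $B_w$ on $S$, near zero, shows that

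$$\sum_{i\in S}\widehat{h_{i,w}\mu_w}(t_i)\big/\hat\mu_w(t_i)$$

is constant when $\sum_{i\in S}t_i=0$.

By Lemma A.2 and analyticity, the centred version of $h_{i,w}$ satisfies (2) with $u=\operatorname{Cov}_{\mu_w}(h_{i,w}(\delta),\delta)$. Finite support forces $u=0$, so $h_{i,w}$ is constant on the support of $\mu_w$. As $S$ and $w$ were arbitrary, $h$ is a function of $W$ alone, and Step 2 gives $h=0$. Lemma A.1 applies.

**Step 4: Reducing the error.** Average the resulting rule over disjoint blocks. Given $W$, the blocks are independent and each block error has its unconditional law. In the setting of Step 3, this remains true given $(W,\delta_i)$. The average has the required independence and mean squared error $O(1/N)$. ∎

## C Proof of the Optimal Leakage Theorem

We prove Theorem 2.7. Subtracting the known means, we assume that $\mu$ and $\nu$ are centred. Fix orthonormal coordinates on $\mathcal E$. Write $\psi_j=\psi_{e_j}$ and $g^*=\sum_je_j\psi_j$, so that $\mathbb Eg^*=0$ and $\operatorname{Cov}g^*=C_\mu$.

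**Step 1: Polynomial approximation.** Consider the subspace

$$\{(f,\mathbb E\nabla f(\delta)):f\text{ a polynomial}\}\subset L^2(\mu)\oplus\mathcal E .$$

If $(\psi,-u)$ is orthogonal to it, then $\mathbb E[f\psi]=\mathbb E\,\partial_uf$ for every polynomial $f$. The two sides of (2) then have the same Taylor series at zero, so $\psi=\psi_u$.

For $b\in\mathcal E$, the pair $(\langle b,g^*\rangle,b)$ is orthogonal to every $(\psi_u,-u)$. It therefore lies in the closure of the subspace. Apply this to each coordinate, and then adjust by a small affine map. We obtain polynomial maps $g:\mathcal E\to\mathcal E$, arbitrarily close to $g^*$ in $L^2(\mu)$, with

$$\mathbb Eg(\delta)=0,\qquad \mathbb E\nabla g(\delta)=I.$$

Choose one with $\|\operatorname{Cov}g-C_\mu\|_{\mathrm{op}}\le\gamma$.

**Step 2: Realising $g$ with three providers.** Let $M_\mu$ and $M_\nu$ be the moment generating functions. Define the Appell polynomials $A_\alpha$ by

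$$e^{\langle t,y\rangle}/M_\mu(t)=\sum_\alpha A_\alpha(y)\,t^\alpha/\alpha! .$$

They form a basis of the polynomials. They satisfy $\mathbb EA_\alpha(\delta)=0$ for $\alpha\ne0$, and $\mathbb E\nabla A_\alpha(\delta)=0$ for $|\alpha|\ge2$. Hence

$$g(y)=y+\sum_{|\alpha|\ge2}c_\alpha A_\alpha(y)$$

for finitely many vectors $c_\alpha\in\mathcal E$.

Put $M=M_\mu M_\nu$, and let $P_\alpha$ be the coefficient of $t^\alpha/\alpha!$ in

$$\frac{e^{\langle t,\,n_1+n_2-2n_3\rangle}}{M(t)^2M(-2t)} .$$

This is a polynomial in the differences of the $n_i$. Taking conditional expectations of the generating function shows that the means of $P_\alpha$ given $\delta_1$, $\delta_2$ and $\delta_3$ are, respectively,

$$A_\alpha(\delta_1),\qquad A_\alpha(\delta_2),\qquad(-2)^{|\alpha|}A_\alpha(\delta_3).$$

Sum $P_\alpha$ over the three cyclic orders and divide by $2+(-2)^{|\alpha|}$, which is nonzero for $|\alpha|\ge2$. The resulting symmetric polynomial $S_\alpha$ has $\mathbb E[S_\alpha\mid\delta_i]=A_\alpha(\delta_i)$. Thus

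$$K(n_1,n_2,n_3)=\frac13\Big(n_1+n_2+n_3+\sum_\alpha c_\alpha S_\alpha\Big)$$

satisfies $\mathbb E[K\mid\delta_i]=g(\delta_i)/3$.

**Step 3: The upper bound.** Let $F$ be the average of $\varepsilon K(z_i/\varepsilon,z_j/\varepsilon,z_l/\varepsilon)$ over all triples. This is a logit rule, because the $S_\alpha$ depend only on differences. Separating the triples that contain provider 1 gives

$$\Delta=\varepsilon X+\frac{3\varepsilon}{N}X_1 .$$

Here $X$ is independent of provider 1, $\|X_1\|_4=O(1)$ and $\mathbb E[X_1\mid\delta_1]=g(\delta_1)/3$.

Also $\|X\|_4=O(N^{-1/2})$. Indeed, $X=0$ when $N=3$. Otherwise $X$ is $(N-3)/N$ times a centred U-statistic, which is an average of means of $\lfloor(N-1)/3\rfloor$ independent terms (Hoeffding, 1963). In particular, $\mathbb E|\Delta|^2=O(\varepsilon^2/N)$ and $G(\theta)\to p(\theta)$.

The softmax has derivative $\Sigma$ and bounded second derivatives. Hence, in $L^2$,

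$$p(\theta+\Delta)=p(\theta+\varepsilon X)+\frac{3\varepsilon}N\Sigma(\theta)X_1+O(\varepsilon^2N^{-3/2}).$$

The remainder is $o(\varepsilon/N)$. Conditioning on $\delta_1$ and using $\Sigma\operatorname{diag}(p^*)^{-1}\Sigma=\Sigma$, we obtain

$$\frac{N^2}{\varepsilon^2}L_1(\theta)\to\sum_v\frac{\mathbb E(\Sigma g(\delta_1))_v^2}{p^*_v}=\operatorname{tr}(\Sigma\operatorname{Cov}g).\tag{5}$$

The rule is symmetric in the providers and $\operatorname{tr}\Sigma\le1$, so (a) follows.

**Step 4: The lower bound.** Put $h_{i,v}=\mathbb P_\theta(Y=v\mid\delta_i)-G_v(\theta)$. Applying (4) to multiples of $e_j$ gives the weak derivatives

$$\varepsilon\,\partial_{e_j}G_v=\sum_i\mathbb E[h_{i,v}\psi_j(\delta_i)].$$

Cauchy–Schwarz over $i$ and Bessel's inequality over $j$ yield

$$\frac{N^2}{\varepsilon^2}\cdot\frac1N\sum_iL_i\ \ge\ \sum_{v,j}\frac{(\partial_{e_j}G_v)^2}{G_v}\ \ge\ \sum_{v,j}\big(2b_{vj}\,\partial_{e_j}G_v-b_{vj}^2G_v\big),$$

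where $b_{vj}=\partial_{e_j}\log p_v(\theta)$.

Multiply by $\phi$, integrate, and move the derivative off $G_v$ by parts. Since $G_v\to p_v$ boundedly, the integral of the right side converges to

$$\int\phi\sum_{v,j}\frac{(\partial_{e_j}p_v)^2}{p_v}\,d\theta=\int\phi\sum_je_j^\top\Sigma e_j\,d\theta=\int\phi\operatorname{tr}(\Sigma C_\mu)\,d\theta .$$

This proves (b).

**Step 5: Averaging.** Logit averaging is the case $g(y)=y$ of (5). Differentiating (2) at zero gives $\mathbb E[\delta\psi_j]=e_j$. Therefore

$$\operatorname{Cov}\mu-C_\mu=\operatorname{Cov}(\delta-g^*(\delta)).$$

Since $\Sigma$ is positive definite on $\mathcal E$, the two traces agree exactly when $\delta=g^*(\delta)$ almost surely. In that case (2) gives $\nabla\hat\mu(t)=-C_\mu t\,\hat\mu(t)$, so $\mu$ is Gaussian. Conversely, a centred Gaussian has linear Fisher scores along its support, and $C_\mu=\operatorname{Cov}\mu$. ∎

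## D Proof of the Limits to Exact Erasure

We prove Proposition 3.3.

**Part (a).** Fix a token $v$, and let $s_i\in\{\pm1\}$ be its colour for provider $i$. Let $u\in\mathcal E$ be the change in centred logits caused by boosting $v$. Independence from every proper coalition implies

$$\mathbb P_\theta(Y=v\mid s)=G_v(\theta)+b(\theta)\prod_is_i$$

for some function $b$. Since these are probabilities, $|b|\le\min(G_v,1-G_v)$.

The reports have the same law when $v$ is green for everyone at $\theta$ as when it is red for everyone at $\theta+u$. Because $N$ is even, $G_v+b$ therefore has period $u$. But responsiveness makes $(G_v+b)(\theta+ju)$ tend to $1$ as $j\to\infty$ and to $0$ as $j\to-\infty$. This is a contradiction.

**Part (b).** Suppose that $Y$ is independent of each $\delta_i$ at all $\theta$. For small $s>0$, let $\tau\in(0,1)$ be the stated total variation distance. Write the laws of $\delta_1$ and $\delta_1+su$ as

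$$(1-\tau)\lambda+\tau\lambda_0\qquad\text{and}\qquad(1-\tau)\lambda+\tau\lambda_1,$$

where $\lambda,\lambda_0,\lambda_1$ are probability measures.

Fix $\theta$ and $v$. Let $f(y_1,\dots,y_N)$ be the probability of outputting $v$ on reports $\theta+y_i+\zeta_i$, averaged over the deviations. Put

$$\varphi(x)=\int f\,d\big((1-x)\lambda+x\lambda_0\big)^{\otimes N},\qquad 0\le x\le1 .$$

Then $\varphi(\tau)=G_v(\theta)$ and $|\varphi''|\le2N^2$.

The conditional mean of $f$ given any one coordinate is $\mu$-almost surely constant, and $\lambda,\lambda_0\ll\mu$. Hence $\varphi'(\tau)=0$. Taylor's theorem gives

$$\Big|G_v(\theta)-\int f\,d\lambda^{\otimes N}\Big|\le N^2\tau^2 .$$

The same argument with $\lambda_1$ gives the same bound for $G_v(\theta+su)$. Thus, uniformly in $\theta$,

$$|G_v(\theta+su)-G_v(\theta)|\le2N^2\tau^2=o(s).$$

Take $s=1/j$, sum over $j$ steps, and let $j\to\infty$. This gives $G(\theta+u)=G(\theta)$, which contradicts responsiveness. ∎
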